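\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\Insert}{\textsc{Insert}}

\title{Diversity Maximization under Any Matroid Constraint\\ via Layered Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair diversity maximization asks for points of a metric space that meet given group quotas and whose smallest pairwise distance is as large as possible. Ansari et al.\ recently gave a $4$-approximation that runs in polynomial time when the number of groups is constant. We consider the more general problem in which the selected points must form a base of an arbitrary matroid.

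We give a deterministic polynomial-time $8$-approximation. The matroid is accessed through an independence oracle, the metric is arbitrary, and the constraint is met exactly. The algorithm is a recursive local search guided by a linear program. Its main new ingredient is a system of weighted layers that forces the slack of the search to grow geometrically with the depth of the recursion.
\end{abstract}

\section{Introduction}

A short list drawn from a large collection is more informative when its items do not resemble one another. Max-min diversity expresses this aim by asking for $k$ points whose closest pair is as far apart as possible. Without further constraints, a greedy algorithm achieves factor $2$, and a better factor is NP-hard~\cite{RRT}.

Applications often restrict which lists are acceptable. Each of $m$ groups may have an exact quota or a permitted range. Categories may be nested, with a cap at every level. Each chosen item may have to fill a different position for which it qualifies. In all these cases the acceptable lists are the bases of a matroid.

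Earlier work has concentrated on exact quotas. Moumoulidou et al.~\cite{MMM} obtained factor $3m-1$, and Addanki et al.~\cite{AMMM} obtained $m+1$. Three recent papers reach factors independent of $m$. Ansari et al.~\cite{Ansari} obtain $4$ with exchanges of up to $(2m+1)^m$ points. Mahabadi, Narayanan and Sivashankar~\cite{MNS} obtain $6$ in time doubly exponential in $m$. Mestre, Trinh and Wirth~\cite{MTW} obtain $4$ in time exponential in $k$.

\subsection{Our Contributions}

We extend the polynomial-time constant-factor guarantee of~\cite{Ansari} from partitions with a fixed number of classes to all matroids.

\begin{theorem}\label{thm:main}
Max-min diversity maximization over the bases of an arbitrary matroid has a deterministic $8$-approximation that uses polynomial time and polynomially many independence queries.
\end{theorem}

The theorem covers any number of groups, with exact quotas or with lower and upper bounds (see~\cite{Halabi} for the latter matroid). Table~\ref{tab} compares the guarantees. The generality has a price. For exact quotas on a constant number of groups, the factor $4$ of~\cite{Ansari} is smaller than ours. Also, the exponent of our running time is an absolute constant, but a very large one.

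\begin{table}[ht]
\centering
\caption{Guarantees in general metrics with the constraint met exactly.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Constraint & Factor & Time & Reference\\
\midrule
$m$ quotas & $m+1$ & polynomial & \cite{AMMM}\\
$m$ quotas & $6$ & $2^{O(m2^m)}n^{O(1)}$ & \cite{MNS}\\
$m$ quotas & $4$ & $2^{O(k)}n^{O(1)}$ & \cite{MTW}\\
$m$ quotas & $4$ & $n^{O((2m+1)^m)}$ & \cite{Ansari}\\
\midrule
any matroid & $8$ & $n^{O(1)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{The obstacle to fast alternating trees.}
Join two points when they are too close to be selected together. To remove a selected point, one proposes a replacement and recursively removes its selected neighbors, while forbidding new points nearby. Given a fractional solution, the slack of this search is the number of points to be removed minus the mass of the forbidden points. Geometric growth of the slack would bound the depth by $O(\log k)$. However, there is no growth when a replacement has one selected neighbor and their two neighborhoods together have mass close to $1$.

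\paragraph{Cleaning.}
Such tight pairs cluster into separated \emph{cells}. Exchanges through cells that contain one selected point each can be handled by matroid intersection. Recursive calls, though, may put several points into a cell. Each call therefore first protects a family of cells and clears out most of their extra points. The family only shrinks, so no cell has to be cleaned twice by the same call.

\paragraph{Growth.}
A clean family either leads to many replacements that are not tight, or has unused capacity spread over its cells. Both increase the slack. The difficulty is that a deeper call may spend this capacity when it protects the same cells again. We give the structure of older calls geometrically larger weights. A deeper call then needs only a small fraction of the older cells, and most of the gain survives.

\subsection{Related Work}

Constant factors under matroid constraints are known for the sum of pairwise distances~\cite{AMT} and the sum of nearest-neighbor distances~\cite{BGMS}. Our relaxation strengthens the ball LP of~\cite{AMMM}, and we use it by the round-or-cut method~\cite{CFLP}.

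Alternating trees for independent transversals originate with Haxell~\cite{Haxell}, and Aharoni and Berger~\cite{AB} proved existence theorems for matroids. Asadpour, Feige and Saberi~\cite{AFS} combined such trees with an LP. Mestre et al.~\cite{MTW} did so for fair diversity, and our count of forbidden mass follows theirs. Growing layers, batched updates, and the separate treatment of tight exchanges come from work on max-min allocation~\cite{AKS,DRZ}; see also Graf and Haxell~\cite{GH}. In allocation, the tight exchanges involve separate large items. Here they interact with all other exchanges, which is why we need cleaning and weighted layers.

\section{Preliminaries}

\begin{problem}[Matroid Diversity Maximization]
Given an $n$-point metric space $(X,d)$ and a matroid of rank $k\ge2$ on $X$, find a base $S$ maximizing $\min\{d(u,v):u,v\in S,\ u\ne v\}$.
\end{problem}

Let $\OPT$ be the optimal value. We assume $\OPT>0$, since otherwise any base is optimal. Write $r$ and $\cl$ for rank and closure. A \emph{flat} is a closed set. For a nonnegative vector $z$, let $z(U)$ be its sum on $U$ and $|z|$ its total. We fix
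\[
\eps=10^{-4},\qquad \gamma=10^{-6},\qquad \lambda=10^{8},\qquad \delta=10^{-12}.
\]

For a guess $\mu>0$, let $G$ join distinct points at distance less than $\mu/8$. A set is \emph{stable} if it contains no edge. Let $N[U]$ be the closed neighborhood of $U$, let $\partial U=N[U]\setminus U$, and let $N^t[v]$ be the ball of radius $t$ in $G$. Our goal is a stable base whenever $\mu\le\OPT$.

\paragraph{Polymatroids.}
A \emph{polymatroid function} $g$ is integer-valued, monotone and submodular, with $g(\emptyset)=0$. Put $\PP(g)=\{z\ge0:z(U)\le g(U)\text{ for all }U\}$. We use the following standard facts~\cite{GLS,Schrijver}, in which $K$ ranges over a partition of the ground set.
\begin{itemize}
\item[(F1)] For capacities $a_K\ge0$, the maximum of $|z|$ over $z\in\PP(g)$ with $z(K)\le a_K$ equals $\min_U\big(g(U)+\sum_{K\not\subseteq U}a_K\big)$.
\item[(F2)] Imposing integer lower and upper bounds on the sums $z(K)$ in $\PP(g)$ gives an integral polytope.
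\item[(F3)] If $z$ satisfies a system of submodular upper bounds, its tight sets are closed under union and intersection. Their equations are spanned by those of a chain.
\item[(F4)] Submodular functions can be minimized over lattices of sets in polynomial time. With a separation oracle for a rational polytope, one can test emptiness, find an optimal vertex, and decompose a point into vertices in polynomial time.
\end{itemize}

The next lemma constructs sets called \emph{cells}. A vertex $v$ is \emph{inner} if $N[v]$ is contained in a cell.

\begin{lemma}\label{lem:cells}
In polynomial time we can either certify $\mu>\OPT$, or find a point $x$ of the base polytope and a family of cells with the following properties, where $\sigma_K=1-x(K)$.
\begin{itemize}
\item[(K1)] $x(N^2[v])\le1$ for every vertex $v$.
\item[(K2)] The sets $N[K]$ are pairwise disjoint, and $x(\partial K)\le\sigma_K<\eps$.
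\item[(K3)] $x(N[t])\le2/3$ for every $t\in\partial K$.
\item[(K4)] $x(N[u]\cup N[v])\le1-\eps$ for every edge $uv$ with an end that is not inner.
\end{itemize}
\end{lemma}

\begin{proof}
Add to the base polytope the constraint $x(U)\le1$ for every $U$ whose points are pairwise within distance $8$ in $G$. If $\mu\le\OPT$, an optimal base satisfies all of these. Run the ellipsoid method. At a query point $x$, first test the base polytope and the sets $N^4[v]$.

Suppose these tests pass. The \emph{region} of an edge $uv$ is $N[u]\cup N[v]$, and it is \emph{heavy} if its mass exceeds $2/3$. Two regions through a vertex $w$ lie in $N^3[w]$. So if heavy regions $R,R'$ meet, then $x(R\setminus R')<1/3$. Hence two heavy regions that both meet $R$ have a common point in $R$, and meeting is an equivalence relation on heavy regions.

Let $K$ be the union of a class. Any two points of $N[K]$ are within distance $4$ of a common vertex, so we may test $x(N[K])\le1$. If a test fails, we return that constraint to the ellipsoid method. Either the method declares the polytope empty, or some query passes all tests. In the latter case, the cells are the unions $K$ with $x(K)>1-\eps$.

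Property (K1) is immediate. A vertex $w\in N[K]\cap N[K']$ would have two disjoint heavy regions in $N^4[w]$, which gives (K2). A vertex $t\in\partial K$ violating (K3) would lie in a heavy region that meets $K$, and so in $K$. Finally, a region of mass above $1-\eps$ lies in a cell, which gives (K4).
\end{proof}

For a family $\cO$ of cells, $\sigma(\cO)$ denotes $\sum_{K\in\cO}\sigma_K$.

\section{Layered-Repair Framework}

Extend the matroid freely by a set $X_0$ of $k$ dummies, so that $U$ has rank $\min\{k,r(U\cap X)+|U\cap X_0|\}$. Dummies are isolated in $G$ and have mass zero. With $V=X\cup X_0$, every set $L$ satisfies
\begin{equation}\label{eq:mass}
x(V\setminus L)\ge k-r(L).
\end{equation}
We maintain a stable base $S$, initially $X_0$, and remove the dummies one by one. Let $C(u)$ be the minimal subset of $S$ that spans $u$. Thus $s\in C(u)$ exactly when $u\notin\cl(S-s)$.

\begin{definition}[Layer]
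A \emph{layer} consists of \emph{sources} $Y\subseteq S$ and a disjoint set $A$ of vertices in cells, called \emph{links}. A cell meeting $A$ is \emph{locked}. With $Z=Y\cup(S\cap A)$, we require:
\begin{itemize}
\item[(L1)] Each locked cell contains exactly one point of $S\cap A$, its \emph{holder}. No other point of $S$ is adjacent to a link of that cell.
\item[(L2)] $C(u)$ meets $Z$ for every link $u$. Every holder is reachable from $Y$ in the digraph on $Z$ that has an arc $s\to h$ when $s\in C(u)$ for a link $u$ in the cell of $h$.
\end{itemize}
A \emph{stack} is a sequence of layers with $Y_1\subseteq Y_2\subseteq\cdots$ and $A_1\subseteq A_2\subseteq\cdots$.
\end{definition}

To \emph{trim} a pair satisfying (L1), delete each link $u$ for which $C(u)$ contains no point reachable from $Y$. The result is a layer, and the deleted links lie in the new $\cl(S\setminus Z)$.

Let $\Gamma_i(L)$ be the set of cells containing a vertex of $A_i\setminus L$. Set $f_0=0$ and
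\begin{align*}
\kappa_i(L)&=|Y_i|+|\Gamma_i(L)|+r(L)-k,\\
f_i(U)&=\lambda\cdot\min\{f_{i-1}(L)+\kappa_i(L): L\text{ is a flat containing }U\cup(S\setminus Z_i)\}.
\end{align*}
Informally, $\kappa_i(L)$ is the size of a cut in layer $i$, and $f_i(U)$ is the weighted flow that the first $i$ layers can send to $U$.

\begin{lemma}\label{lem:supply}
For $L\supseteq S\setminus Z_i$, at most $\kappa_i(L)$ cells of $\Gamma_i(L)$ have their holder in $L$. Both $\kappa_i$ and $f_i$ vanish on $\cl(S\setminus Z_i)$. Each $f_j$ is a polymatroid function computable in polynomial time, and $f_j\ge f_{j-1}$.
\end{lemma}

\begin{proof}
We have $k-r(L)\le|S\setminus L|$, and $S\setminus L$ consists of sources and holders of cells in $\Gamma_i(L)$. This proves the first claim. Thus $\kappa_i\ge0$ on these sets, and $f_j\ge f_{j-1}$ by monotonicity. On $\cl(S\setminus Z_i)$ we get $\kappa_i=|Y_i|+|S\cap A_i|-|Z_i|=0$, and $f_i=0$ follows by induction.

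Unrolling the definition gives
\begin{equation}\label{eq:chain}
f_j(U)=\min\Big\{\sum_{i\le j}\lambda^{j+1-i}\kappa_i(L_i):\ L_1\supseteq\dots\supseteq L_j\supseteq U,\ \ L_i\supseteq S\setminus Z_i\Big\}.
\end{equation}
Each $\kappa_i$ is submodular on all sets and does not increase under closure. We may therefore minimize over chains of arbitrary sets. These form a lattice under coordinatewise union and intersection. So $f_j$ is submodular, and (F4) computes it.
\end{proof}

Algorithm~\ref{alg:insert} is the only operation that changes $S$.

\begin{algorithm}[ht]
\caption{$\Insert(v)$ on a stack of $l$ layers}\label{alg:insert}
\begin{algorithmic}[1]
\Require $v\notin S$ is in no locked cell, has no neighbor in $S\cup A_l$, and $C(v)$ meets $Z_l$
\State label each $s\in Z_l$ by $(i,t)$, where $i$ is least with $s\in Z_i$ and $t$ is its distance from $Y_i$ in layer $i$
\State for each holder $s$, record a link $u_s\in A_i$ giving the last arc of such a shortest path
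\Loop
\State let $s$ be a point of the current $C(v)$ with lexicographically least label
\State $S\gets S-s+v$
\State \textbf{if} $s$ is a source \textbf{then} leave the loop \textbf{else} $v\gets u_s$
\EndLoop
\State delete $s$ from every $Y_i$, and trim every layer
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:insert}
$\Insert$ removes one source, keeps $S$ a stable base, and keeps the layers a stack. Each flat $\cl(S\setminus Z_i)$ can only grow, and it contains all links deleted from $A_i$. Each value $f_j(U)$ drops by at most the drop in $\sum_{i\le j}\lambda^{j+1-i}|Y_i|$.
\end{lemma}

\begin{proof}
An exchange leaves the hyperplane $\cl(S-s')$ unchanged for every $s'\notin C(v)$. So a point whose label is below all labels removed so far belongs to the same sets $C(u)$ as at the start. Initially $C(u_s)$ contains a point with a smaller label than $s$. Hence the removed labels strictly decrease, and the loop ends at a source. Each inserted link enters a cell whose holder has just left. By (L1) and (K2), $S$ stays stable and (L1) persists. Trimming respects the inclusions between layers.

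Fix $i$. Removals outside $Z_i$ come first. In each of them $C(v)$ misses $Z_i$, so $\cl(S\setminus Z_i)$ is unchanged. The next inserted vertex, if any, is outside the cells locked in layer $i$ and joins $S\setminus Z_i$. Every later one is a link of $A_i$. Trimming enlarges the flat further and deletes only links inside it. Consequently, a chain of flats allowed in \eqref{eq:chain} afterwards was allowed before, with the same sets $\Gamma_i(L_i)$. Only the terms $|Y_i|$ have changed.
\end{proof}

\begin{definition}[Context]
A \emph{context of width} $F\ge1$ consists of a stack of $j$ layers, a \emph{forbidden} set $\Phi$, and a family $\cO$ of locked cells. We omit the index of the last layer, and call the points of $S\setminus Y$ in cells \emph{residents}. We require:
\begin{itemize}
\item[(C1)] $N[Y]\subseteq\Phi$, and $\Phi$ contains no link and no resident.
\item[(C2)] The holder of a locked cell is its only resident. Cells of $\cO$ have only inner links. Every other locked cell has $\partial K\subseteq\Phi$.
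\item[(C3)] $|Y|-x(\Phi)+\sigma(\cO)\ge F$.
\item[(C4)] $\lambda\,\sigma(\cO\setminus\Gamma(L))\le f(L)+F$ for every flat $L$.
\end{itemize}
\end{definition}

The subroutine $\Repair$ receives a context. It may append layers, it changes $S$ only through $\Insert$, and it never adds a point of $\Phi$ to $S$. Its \emph{progress} $\omega$ is the drop in $\sum_{i\le j}\lambda^{j+1-i}|Y_i|$ since the call began. After each of its own insertions and recursive calls, it checks whether $\omega>\delta F$. If so, it discards its own layers and returns.

During a call, $\Phi$, $\cO$ and $F$ are fixed. Conditions (C1) and (C2) persist, except that cells of $\cO$ may become unlocked. Applying (C4) to $\cl(L\cup(S\setminus Z))$ and using Lemma~\ref{lem:insert}, we have at all times
\begin{equation}\label{eq:fed}
\lambda\,\sigma(\cO\setminus\Gamma(L))\le f(L)+F+\omega\qquad\text{for every flat }L.
\end{equation}
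The choice $L=\cl(S\setminus Z)$ bounds the unlocked cells of $\cO$. So while $\omega\le\delta F$,
\begin{equation}\label{eq:slack}
|Y|-x(\Phi)+\sigma(\text{locked cells of }\cO)\ge F-3F/\lambda.
\end{equation}

\begin{theorem}\label{thm:frame}
Suppose $\Repair$ can be implemented so that a call of width $F$ does polynomial work outside its recursive calls, these calls have width at least $(1+\gamma)F$, and at most $c_0$ of them have width in any interval $[w,2w]$, for an absolute constant $c_0$. Then, given the output of Lemma~\ref{lem:cells}, a stable base in $X$ can be found in polynomial time.
\end{theorem}

\begin{proof}
While $S$ contains a dummy $y$, call $\Repair$ with the single layer $(\{y\},\emptyset)$, $\Phi=X_0$, $\cO=\emptyset$ and $F=1$. This is a context. The call removes $y$ and adds no dummy.

Sources and holders are distinct points of $S$, so (C3) gives $F\le k$. The recursion therefore has depth $O(\log k)$. Choose a constant $p\ge1$ with $(1+\gamma)^p\ge4c_0$. By induction, a call of width $F$ generates at most $2(k/F)^p$ calls, since
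\[
1+\sum_{t\ge0}2c_0\Big(\frac{k}{2^t(1+\gamma)F}\Big)^p\le1+(k/F)^p.\qedhere
\]
\end{proof}

\section{8-Approximation for any Matroid}

We now implement $\Repair$ as a cleaning stage followed by a growth stage. Fix a call. We assume $\omega\le\delta F$ throughout, as the call has otherwise returned. The word \emph{locked} refers to layer $j$ unless another layer is named.

\subsection{Plans and Routings}

A cell is \emph{new} if it was unlocked when the call began. Put $c_K=\sigma_K/\eps<1$ for new cells and $c_K=0$ for the others. Let $E$ be the set of vertices outside $\Phi$ and outside all cells.

A \emph{plan} is a set $P\supseteq A$ of vertices in cells, disjoint from $\Phi$. Write $Q=S\cap P$ and $S_0=S\setminus(Y\cup Q)$. Let $H$ contain one point of $Q$ from each cell meeting $Q$, and put $b=|Q|-|H|$. Define
\begin{align*}
g(U)&=f(U)+r(U\cup S_0)-|S_0|,\\
\nu(P)&=\min_{\text{flats }L\supseteq S_0}\Big(f(L)+|Y|+r(L)-k+\sum_{K:\,P\cap K\not\subseteq L}(1+c_K)+x(E\setminus L)\Big).
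\end{align*}
Then $g$ is a polymatroid function with $g(U)\ge f(U)+|U\cap H|$.

\begin{definition}[Routing]
Take $P'\subseteq P$ and a disjoint set of \emph{exits} with capacities. A \emph{routing} consists of a vector $\phi\ge0$ on $P'$ and the exits, and a vector $s\in[0,1]^H$, with $\phi+s\in\PP(g)$. The \emph{load} $\phi(P'\cap K)+s(K)$ of a cell must be at most $1+c_K$, and the load $\phi_v$ of an exit at most its capacity. The \emph{value} is $|\phi|+|s|-|H|$.
\end{definition}

A cell or exit is \emph{full} if its load equals its capacity, and \emph{used} if $\phi$ contributes to its load. The \emph{yield} $q$ of an exit is its load. The yield of a cell is its load minus $|H\cap K|$. Yields sum to the value.

By default, $P'=P$ and the exits are $E$ with capacities $x$. Since $g(U)=g(\cl(U\cup S_0))$, fact (F1) shows that the maximum value is then $\nu(P)+b$.

We need the following \emph{exchange property}. If $\phi+s\in\PP(g)$, $\phi\ne0$ and $s_h<1$, then we can raise $s_h$ and lower some coordinate of $\phi$ by the same small amount within $\PP(g)$. This is clear if no tight set contains $h$. Otherwise the least such set $U$ has $\phi(U)=g(U)-s(U)\ge|U\cap H|-s(U)>0$, and we lower a coordinate in $U$.

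\begin{lemma}\label{lem:lean}
If a routing of value at least $W>0$ exists, we can compute one of value $W$, called \emph{lean}, such that:
\begin{enumerate}
\item[(i)] if $s_h<1$, then the cell of $h$ is full;
\item[(ii)] at most $\lceil W\rceil$ cells and exits are used but not full;
\item[(iii)] $f(\{h:s_h<1\})\le W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a vertex of the polytope of routings of value $W$ that maximizes $|s|$. The exchange property gives (i). So all yields are nonnegative, and a used cell that is not full has positive yield.

For (ii), use (F3). The tight constraints of $\PP(g)$, together with the value, amount to fixing the sum of $\phi+s$ on each block of a partition of the ground set. All but one of these sums are integers. Form a bipartite multigraph with the blocks on one side and the cells and exits on the other. It has an edge for each variable with $\phi_u>0$ or $0<s_h<1$. No component contains two used nodes that are not full, because a path between them would allow a perturbation in both directions. The total yield of a component differs from the sum of its blocks by an integer. Hence all but one of the components containing such a node have yield at least $1$, and each has positive yield. This proves (ii).

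For (iii), a cell with $s_h<1$ is full and hence used. We cannot shift its load from $\phi$ to $s_h$, so $h$ lies in the largest tight set $U$. Since $s=1$ on $H\setminus U$,
\[
f(U)+|U\cap H|\le g(U)=(\phi+s)(U)\le W+|U\cap H|.\qedhere
\]
\end{proof}

\subsection{The Cleaning Stage}

A vertex of $P$ is \emph{solid} if it is inner or belongs to $A$. We maintain two invariants.
\begin{itemize}
\item[(P1)] $\nu(P)\ge0.99F-2\omega$.
\item[(P2)] A cell containing a solid vertex has all its residents in $Q$.
\end{itemize}

Initially $P$ contains all vertices of cells outside $\Phi$, so (P2) follows from (C1). For a flat $L$, inequality \eqref{eq:mass} gives
\[
k-r(L)\le x(\Phi)+x(E\setminus L)+\sum_{K:\,P\cap K\not\subseteq L}(1-\sigma_K).
\]
The expression defining $\nu$ is thus at least $f(L)+|Y|-x(\Phi)+\sigma(\cO\cap\Gamma(L))$. By (C3) and (C4), this is at least $F-F/\lambda$, which proves (P1).

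We \emph{normalize} the plan by repeating three steps until nothing changes.

\paragraph{Step 1: prune.}
Mark the points of $Y$. Whenever $C(u)$ contains a marked point and $u$ is solid, mark all residents of the cell of $u$. Then delete from $P$ every $u$ for which $C(u)$ has no marked point. Unmarked residents join $S_0$, and the deleted vertices lie in the new $\cl(S_0)$. So $\nu$ does not decrease. Invariant (P2) persists, and $A\subseteq P$ by (L2).

Now each cell meeting $Q$ contains a solid vertex outside $S$. Call a cell \emph{crowded} if it contains at least two points of $Q$. Define the \emph{plan layer} by
\begin{align*}
Y_{j+1}&=Y\cup\{\text{residents of crowded cells}\},\\
A_{j+1}&=A\cup\{u\in P:\ u\text{ is inner or in }S,\text{ and its cell has exactly one point of }Q\}.
\end{align*}
It satisfies (L1) by (P2) and (C1). It satisfies (L2) because each marking path can be started at its last point in $Y_{j+1}$. Note that $Z_{j+1}=Y\cup Q$.

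\paragraph{Step 2: fill.}
Suppose a solid vertex $v$ lies in a cell without residents. Then $v$ is inner, and it has no neighbor in $S$ by (C1). Append the plan layer, run $\Insert(v)$, discard that layer, and return to Step 1. The sets $P$ and $S_0$ are unchanged. The values of $f$ and $|Y|$ each drop by at most the increase in $\omega$, so both invariants persist. The quantity $|Y|+b$ decreases.

\paragraph{Step 3: sparsify.}
Compute a lean routing of value $W=0.99F-2\omega+b$. Delete the vertices of $P\setminus(A\cup S)$ on which $\phi$ vanishes. The routing survives, so both invariants persist.

\medskip
No step increases $|P|$, $|Y|$ or $b$, so normalization takes polynomial time. Consider its last routing, and let $\cW$ be the family of used cells of $\cO$.

\begin{lemma}\label{lem:used}
Every cell meeting $P\setminus A$ is used. The used new cells have total $\sigma$ at most $3\eps(F+b)$, and $\sigma(\cW)\le4(F+b)/\lambda$.
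\end{lemma}

\begin{proof}
A cell meeting $P\setminus A$ contains a vertex of $P\setminus(A\cup S)$, by Step 1 and (C2). By Step 3 it is used. A full new cell has $\sigma_K\le\eps q_K$. Together with Lemma~\ref{lem:lean}(ii), this bounds the used new cells by $\eps(W+\lceil W\rceil)\le3\eps(F+b)$.

Let the flat $L$ attain $f(\{h:s_h<1\})\le W$. A cell of $\cW\cap\Gamma(L)$ is locked and has $c_K=0$. Its holder therefore has $s_h<1$ and lies in $L$. By Lemma~\ref{lem:supply}, there are at most $\kappa(L)\le W/\lambda$ such cells. By \eqref{eq:fed}, the rest of $\cW$ has total $\sigma$ at most $(W+F+\omega)/\lambda$.
\end{proof}

Let $T$ be the set of points of $S\setminus Y$ that lie in the boundary of a locked cell and have a neighbor in $P$. Put $B=b+|T|$. If $B<F/100$, cleaning ends.

Otherwise we recurse. Append the plan layer and then the layer $(Y_{j+1}\cup T,A_{j+1})$. Obtain $\Phi'$ from $\Phi$ by adding $\partial K$ for each used cell, $N[K]$ for each crowded cell, and $N[T]$. Let $\cO'$ consist of the locked cells of $\cO\setminus\cW$.

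\begin{lemma}\label{lem:clean}
These data form a context of width $F'=F+B/4$.
\end{lemma}

\begin{proof}
Boundaries miss all cells, crowded cells contain no links, and $N[T]$ contains no links by (L1). This gives (C1). Every cell with a link outside $A$ is used, which gives (C2).

A crowded cell adds all its residents as sources and forbids mass at most $1$. A point of $T$ adds one source and forbids mass at most $2/3$. A used cell that is new or in $\cO$ costs at most $2\sigma_K$, counting its boundary and its possible removal from $\cO$. Other used cells already have $\partial K\subseteq\Phi$. By \eqref{eq:slack} and Lemma~\ref{lem:used}, the left side of (C3) is at least
\[
F-3F/\lambda+B/3-(6\eps+8/\lambda)(F+b)\ge F+B/4,
\]
since $F+b\le101B$. Finally, (C4) follows from \eqref{eq:fed}, $f_{j+2}\ge f$ and $\omega\le B/4$.
\end{proof}

When the recursive call returns, delete $\cl(S\setminus Z_{j+1})$ from $P$, discard the two layers, and normalize again. We check that this update is valid.

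The new $S_0$ is $S\setminus Z_{j+1}$, whose closure has only grown. So (P1) follows from Lemma~\ref{lem:insert}, and $A\subseteq P$ from (L2). A surviving solid vertex is either still a link of layer $j+1$, or lies in a formerly crowded cell, which no point could enter. This gives (P2).

No point has joined $T$, because every non-inner vertex of $P$ was in a cell with $\partial K\subseteq\Phi'$. No cell has become crowded. Hence $B$ never increases. If the call removed $a$ of the sources that we added, then $B$ drops by at least $a/2$.

\subsection{The Growth Stage}

Now $B<F/100$ and $\sigma(\cW)\le5F/\lambda$. Keep $\cW$ fixed from here on. Delete from $P$ all vertices of crowded cells, and all vertices outside $A$ in cells whose boundary meets $T$. Delete from $E$ the boundaries of the cells in $\cW$. This lowers $\nu$ by at most $2B+5F/\lambda$, so $\nu(P)\ge0.9F$. We redefine $Q$, $S_0$, $H$ and $g$ for this plan, in which $H=Q$.

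A vertex of $P$ is \emph{good} if its cell is locked, or if both it and the resident of its cell are inner. The other vertices of $P$ are \emph{bad}. Every good vertex is in a cell with exactly one resident. That resident is in $H$, and no other point of $S$ is adjacent to the good vertex.

\begin{lemma}\label{lem:exits}
We can find a set $J$, either contained in $E$ or consisting of bad vertices, whose closed neighborhoods are pairwise disjoint, with the following property. There is a routing of value at least $F/10$ on the good vertices in cells disjoint from $J$, with exits $J$ of capacity $1$.
\end{lemma}

\begin{proof}
Let $D$ be a set of good vertices. Say that $D$ \emph{carries} a vector $e\ge0$, supported outside $D\cup H$, if $\beta+e\in\PP(g)$ for some $\beta\ge0$ on $D\cup H$ with $\beta(K)=1$ for each cell meeting $H$. By (F1), this is equivalent to
\[
e(U)\le g(U)+|\{K:(D\cup H)\cap K\not\subseteq U\}|-|H|\qquad\text{for all }U.
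\]
The right side is integer-valued and submodular. Suppose $D$ carries both $e$ and $\mathbf 1_J$. Each $u\notin J$ in the support of $e$ for which $\mathbf 1_{J+u}$ is not carried lies in a set tight for $\mathbf 1_J$. The union of these sets is tight, so
\begin{equation}\label{eq:greedy}
\text{such vertices }u\text{ have total $e$-mass at most }|J|.
\end{equation}

Take a lean routing of value $0.9F$ on $P$ and $E$. By (F2), write $\phi+s$ as a convex combination of integral vectors $z\in\PP(g)$ with $|H\cap K|\le z(K)\le2$ for all cells. Regard each $z$ as a multiset. In every cell that meets $H$ and contains no bad element of $z$, designate one element of $z$.

For each $z$, consider pairs $(\phi',s')$ in which $\phi'$ gives each element of $z$ a weight in $[0,1]$, $s'\in[0,1]^H$, $\phi'+s'\in\PP(g)$ and $|\phi'|+|s'|=|z|$. Require also that $s'_h$ plus the weight of the designated element of its cell, if there is one, be at most $1$. Maximize $|s'|$. By the exchange property, all these last constraints hold with equality. The undesignated elements therefore have total weight $|z|-|H|$, which averages to $0.9F$.

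Suppose that for some $z$ the bad elements have weight at least $0.3F$. A bad vertex $h\in H$ has weight zero, because $s'_h=1=g(\{h\})$. So the designated vertices carry the vector $e$ of bad weights. Choose a maximal $J$ in its support, with at most one vertex per cell, such that $\mathbf 1_J$ is carried. By \eqref{eq:greedy}, $0.3F\le|J|+2|J|$. The cells of $J$ contain no designated element, and (K2) makes the neighborhoods disjoint. This proves the lemma in this case.

Otherwise, discard the bad elements and average the pairs. For each $z$, the remaining load of a cell is between $|H\cap K|$ and $z(K)$. We obtain a routing of value at least $0.6F$ on the good vertices and $E$. If its cells yield at least $0.3F$, take $J=\emptyset$. If not, the good vertices carry a vector $e\le x$ on $E$ with $|e|\ge0.3F$. Choose a maximal $J$ in its support, with pairwise distances at least $3$ in $G$, such that $\mathbf 1_J$ is carried. By \eqref{eq:greedy} and (K1), $0.3F\le2|J|$.
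\end{proof}

Take a lean routing of value $F/10$ as in Lemma~\ref{lem:exits}. Set $\phi$ to zero on every cell or exit that is not full and has yield below $1/20$. This loses at most $\lceil F/10\rceil/20\le F/20$. The remaining yields $q$, which we now fix, satisfy
\begin{equation}\label{eq:yield}
|q|\ge F/20,\qquad \eps q_K\le\sigma_K\le20\eps q_K\quad\text{for every used new cell }K.
\end{equation}
All other cells have yield zero.

Define layer $j+1$ with sources $Y$. Its links are $A$, the good vertices with $\phi>0$, and the residents of used cells. It satisfies (L1), and we trim it. This layer remains until the call returns.

\begin{lemma}\label{lem:persist}
From now on, every flat $L\supseteq S\setminus Z_{j+1}$ satisfies
\[
\sum_{K\notin\Gamma_{j+1}(L)}q_K+q(J\cap L)\le f(L)+\kappa_{j+1}(L)+2\omega.
\]
\end{lemma}

\begin{proof}
Before trimming, each cell that meets $H$ and is outside $\Gamma_{j+1}(L)$ has its whole load $1+q_K$ in $L$. So $(\phi+s)(L)$ is at least the left side plus $|H|-|\Gamma_{j+1}(L)|$. It is at most $g(L)=f(L)+r(L)-k+|Y|+|H|$. This proves the inequality without the term $2\omega$. By Lemma~\ref{lem:insert}, a flat allowed later was allowed then, with the same $\Gamma_{j+1}(L)$. Each of $f(L)$ and $|Y|$ drops by at most $\omega$.
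\end{proof}

Call an exit $u\in J$ \emph{active} if $u\notin\cl(S\setminus Z_{j+1})$. An inactive exit stays inactive. Applying Lemma~\ref{lem:persist} to this flat shows that
\begin{equation}\label{eq:alive}
\text{the active exits and the cells locked in layer $j+1$ have total yield at least }F/20-2\omega.
\end{equation}

No exit lies in a cell locked in layer $j+1$ or is adjacent to a link. For bad exits this follows from Lemma~\ref{lem:exits} and (K2). A link adjacent to an exit in $E$ would be non-inner. Its cell would then be in $\cW$ or have $\partial K\subseteq\Phi$, and $E$ avoids both kinds of boundary.

The \emph{blockers} of an active exit are its neighbors in $S$. They are neither sources nor holders, and different exits have different blockers. Let $B$ now denote their total number. We repeat the following until the call returns.

If an active exit $u$ has no blocker, run $\Insert(u)$, which makes it inactive. Otherwise recurse. Append a layer $j+2$ that has links $A_{j+1}$ and has $Y$ and all blockers as sources. Obtain $\Phi'$ from $\Phi$ by adding the boundaries of the cells in $\cW$ and the closed neighborhoods of all active exits and blockers. Let $\cO'$ consist of the cells locked in layer $j+1$ that are new or belong to $\cO\setminus\cW$. Discard layer $j+2$ when the recursive call returns.

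Neither action gives an active exit a new blocker, so $B$ never increases.

\begin{lemma}\label{lem:grow}
The recursive call receives a context of width $F'=(1+\gamma)F+\eps B/2$.
\end{lemma}

\begin{proof}
Exits and blockers are not links and have no links as neighbors. The only points of $S$ in their closed neighborhoods are blockers. This gives (C1). Good vertices in new cells are inner. Cells of $\cO\setminus\cW$ received no additional links, by Lemma~\ref{lem:used}. All remaining cells locked in layer $j+1$ have $\partial K\subseteq\Phi'$. This gives (C2).

Consider an active exit $u$ with $a\ge1$ blockers. If $a\ge2$, the set it forbids lies in $N^2[u]$ and has mass at most $1$. If $a=1$, then $u$ or its blocker is not inner. Indeed, an inner exit is bad, so its only possible blocker is the non-inner resident of its cell. The forbidden mass is then at most $1-\eps$ by (K4). In both cases the exit adds at least $\eps a$ to the left side of (C3).

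Each active exit has yield at most $1$. By \eqref{eq:slack}, \eqref{eq:yield} and \eqref{eq:alive}, the left side of (C3) is therefore at least
\[
F-\frac{3F}{\lambda}-2\sigma(\cW)+\frac{\eps B}{2}+\frac{\eps}{2}\Big(\frac{F}{20}-2\omega\Big)\ge F'.
\]

For (C4), fix a flat $L$. Let $L'\supseteq L$ attain $f_{j+1}(L)=\lambda t$, so that $t=f(L')+\kappa_{j+1}(L')$. Apply \eqref{eq:fed} at $L'$ to the cells from $\cO$. Apply \eqref{eq:yield} and Lemma~\ref{lem:persist} at $L'$ to the new cells. Together they give
\[
\lambda\,\sigma(\cO'\setminus\Gamma_{j+2}(L))\le(t+F+\omega)+20\eps\lambda(t+2\omega)\le\lambda t+(1+\gamma)F\le f_{j+2}(L)+F'.
\]
Here we used $1+20\eps\lambda\le\lambda$ and $(1+40\eps\lambda)\delta\le\gamma$.
\end{proof}

\subsection{Counting the Recursive Calls}

\begin{lemma}\label{lem:count}
This implementation of $\Repair$ satisfies the hypotheses of Theorem~\ref{thm:frame}.
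\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:clean} and~\ref{lem:grow}, every recursive call has width $F'\ge(1+\gamma)F$. Widths are at most $k$, so we may assume by downward induction that these calls return.

Suppose such a call raises $\omega$ by $\Delta$ and removes $a$ of the sources that we added. Its own progress exceeds $\delta F'$ and is at most $3\lambda^2(\Delta+a)$. Meanwhile $B$ drops by at least $a/2$.

Within either stage, consider $\Psi=B+\delta F-\omega$. It never increases. Whenever a call of width $F'$ is made, $0\le\Psi\le2F'/\eps$, and that call lowers $\Psi$ by at least $\delta F'/(6\lambda^2)$. Hence only $O(\lambda^2/(\eps\delta))$ calls have width in any interval $[w,2w]$.

Normalization takes polynomially many steps, and each exit is inserted by this call at most once. All other computations are polynomial by Lemma~\ref{lem:supply} and (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
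Try every positive pairwise distance as $\mu$. Unless Lemma~\ref{lem:cells} certifies $\mu>\OPT$, Theorem~\ref{thm:frame} and Lemma~\ref{lem:count} produce a base with pairwise distances at least $\mu/8$. Return the best base found. One of the guesses is $\OPT$.
\end{proof}

\section{Conclusion}

Max-min diversity can be approximated within factor $8$ in deterministic polynomial time under every matroid constraint. The factor enters only through Lemma~\ref{lem:cells}, where we need the cells, together with their boundaries, to be disjoint and of mass at most one. A version of the search that tolerates overlapping boundaries could lower it. The lower bound of $2$ still applies, and we do not know whether it can be attained for all matroids.

\end{document}
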